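# Higher order parametric level statistics in a disordered Landau band

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kanzieper–Freilikher determinant for parametric level correlations of all orders was derived by replacing a disordered Hamiltonian with Gaussian unitary matrices. We prove it for a random Schrödinger operator. An electron moves on a square torus pierced by $N$ flux quanta, in a smooth Gaussian potential correlated on the Fermi wavelength. The perturbation consists of two Aharonov–Bohm fluxes and any fixed number of further impurity potentials, switched on in mutually orthogonal steps. As $N\to\infty$, all correlation measures in the bulk of the $n$th Landau band converge to the determinant, provided that $n\ge N^{1+\varepsilon}$ and the disorder amplitude is at most $N^{-1}n^{-1/2-\varepsilon}$ cyclotron energies. The conductance that sets the flux scale is found explicitly.

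---

When the flux through a disordered conductor is varied, its energy levels move, and the spectra at different fluxes gradually lose memory of each other. Szafer and Altshuler [1] and Simons and Altshuler [2] argued, by diagrammatic and supersymmetric methods, that at large dimensionless conductance $g$ this follows a universal law in the variable $X^2=4\pi g\varphi^2$. Kanzieper and Freilikher [3] extended the law to density correlators of every order, for broken time-reversal symmetry and a perturbation whose components are switched on one after another. Their answer is a determinant. To obtain it they replaced the Hamiltonian and each component of the perturbation by independent matrices from the Gaussian unitary ensemble (GUE), and solved the resulting chain with the Eynard–Mehta theorem [4]. This replacement is a hypothesis about the disordered system.

Later work treated perturbations of arbitrary rank and recovered such formulas from the nonlinear sigma model [5]. On the rigorous side, the same determinant describes Dyson's Brownian motion after relaxation from wide classes of initial spectra [6–8]. There the perturbation is still an invariant Gaussian matrix. For Hamiltonians with spatial structure, Wigner–Dyson statistics of a single spectrum have been proved for band matrices [9], for weak Anderson disorder on random regular graphs [10], and for Anderson models on long boxes with vanishing disorder [11]. Smoothed counting functions of randomly perturbed chaotic Schrödinger operators are studied in [12]. We know of no proof of the microscopic parametric law for a Schrödinger operator, even at second order.

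Here we remove the random matrix hypothesis of [3] for an electron in a high Landau level. The cyclotron orbit is assumed larger than the sample by a small power of $N$, and the Gaussian disorder is so weak that Landau levels do not mix. The semicircular broadening of high Landau levels is well known [13,14]. The idea of splitting off a GUE component comes from Johansson's work on Wigner matrices, which builds on a formula of Brézin and Hikami [15]. The new step is to find independent GUE components, carrying almost all the variance, in the Landau Hamiltonian and in its flux derivatives.

We measure lengths in magnetic lengths and energies in cyclotron energies. The sample is a square torus of side $L=\sqrt{2\pi N}$, and $b=2\pi/L$. For fixed $d\ge2$ let

$$
H(\varphi)=\tfrac12(-i\partial_1-b\varphi_1)^2+\tfrac12(-i\partial_2-x_1-b\varphi_2)^2+V_0+\sum_{k=3}^d\varphi_kV_k ,\tag{1}
$$

with boundary conditions $\psi(x_1,x_2+L)=\psi(x)$ and $\psi(x_1+L,x_2)=e^{iLx_2}\psi(x)$. Thus $\varphi_1,\varphi_2$ are the fluxes through the two holes of the torus, in units of the flux quantum. Without disorder the levels are $n+\frac12$, $n\ge0$, each of multiplicity $N$. For the level under study put

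$$
k_F=\sqrt{2n+1},\qquad M=2k_F/L,\qquad K=NM,\qquad \nu=4n+2=\pi NM^2 .
$$

The number $M$ is the ratio of the cyclotron diameter to the sample size.

The impurity potentials are

$$
V_k(x)=\frac vK\sum_{m\in\mathbb Z^2\setminus\{0\}}\sqrt{S(m/K)}\;\xi_{k,m}\,e^{ibm\cdot x},\qquad k=0,3,\dots,d .\tag{2}
$$

The $\xi_{k,m}$ are standard complex Gaussians, independent except for $\xi_{k,-m}=\overline{\xi_{k,m}}$. The spectral density $S\ge0$ is any fixed radial Schwartz function that does not vanish identically on the unit disc. Since $bK=2k_F$, the potentials are correlated on the Fermi wavelength. Throughout, $N\to\infty$ and, for some fixed $\varepsilon>0$,

$$
n\ge N^{1+\varepsilon},\qquad 0<v\le N^{-1}n^{-1/2-\varepsilon}.\tag{3}
$$

In particular $M\ge N^{\varepsilon/2}$.

Fix a position $E\in(-2,2)$ in the band and let $\rho=\sqrt{4-E^2}/2\pi$. Define a functional $I$, an energy scale $\Gamma$ and a conductance $g$ by

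$$
I(f)=\int_{|u|<1}\frac{f(u)\,d^2u}{|u|\sqrt{1-|u|^2}},\qquad
\Gamma^2=\frac{v^2I(S)}{\pi\nu},\qquad
g=(2n+1)\rho^2\,\frac{I(|u|^2S)}{I(S)} .\tag{4}
$$

We rescale the parameters by

$$
\varphi_k=\frac{X_k}{\sqrt{4\pi g}}\quad(k=1,2),\qquad \varphi_k=\frac{X_k}{\rho\sqrt N}\quad(k\ge3).\tag{5}
$$

For $1\le i\le N$ let $E_i(X)$ be the $(nN+i)$th eigenvalue of (1) in increasing order, and set

$$
e_i(X)=\frac{E_i(X)-n-\frac12}{\Gamma\,\bigl(1+\sum_{k\ge3}\varphi_k^2\bigr)^{1/2}},\qquad \omega_i(X)=N\rho\,[e_i(X)-E].\tag{6}
$$

The square root accounts for the widening of the band by the added impurities.

Take fixed points $X^{(0)}=0,X^{(1)},\dots,X^{(\ell)}$ in $\mathbb R^d$ whose successive differences are nonzero and mutually orthogonal, and put $\tau_\alpha=|X^{(\alpha)}|^2$. The arrangement of [3] is $X^{(\alpha)}=(X_1,\dots,X_\alpha,0,\dots,0)$. For $\alpha_1,\dots,\alpha_s\in\{0,\dots,\ell\}$ and a continuous, compactly supported $F$ on $\mathbb R^s$, the correlator of interest is

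$$
k_N(F)=\mathbb E\sum\nolimits^{*}F\bigl(\omega_{i_1}(X^{(\alpha_1)}),\dots,\omega_{i_s}(X^{(\alpha_s)})\bigr).\tag{7}
$$

The star restricts the sum over $i_1,\dots,i_s$ to distinct pairs $(\alpha_j,i_j)$.

Below, $C$ and $c$ are positive constants that may change from line to line. Exponents $c$ depend only on $\varepsilon$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if for all $a,a'>0$ the probability that $|Y|>N^aZ$ is $O(N^{-a'})$. A GUE matrix has entries of variance $1/N$, and $\lambda_i(\cdot)$ denotes eigenvalues in increasing order.

We first reduce (1) to a matrix. With $h_n$ the normalized Hermite function, an orthonormal basis of the $n$th clean level is

$$
\psi_j(x)=L^{-1/2}\sum_{l\equiv j\ ({\rm mod}\ N)}e^{ilbx_2+ib\varphi_1(x_1-lb)}\,h_n(x_1-lb+b\varphi_2),\qquad j\in\mathbb Z_N .
$$

Let $\mathcal L_n(x)=e^{-x/2}L_n(x)$ be the Laguerre function, and recall the identity

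$$
\int e^{iq_1y}h_n(y-q_2/2)h_n(y+q_2/2)\,dy=\mathcal L_n(|q|^2/2).
$$

Unfolding the integral over the torus, we find that the matrix of $e^{ibm\cdot x}$ in this basis is $\mathcal L_n(\nu|u|^2)e^{i\vartheta(u)}T_m$, where $u=m/K$ and

$$
\vartheta(u)=2\pi M(\varphi_1u_2-\varphi_2u_1),\qquad T_m|j\rangle=e^{2\pi im_1(j+m_2/2)/N}|j+m_2\rangle .
$$

The $T_m$ are unitary, $T_m^*=T_{-m}$, and $T_m=\pm T_p$ when $m\equiv p$ modulo $N$. As $p$ runs over representatives of the $N^2$ residue classes, the $T_p$ form an orthogonal basis of matrices. Hence

$$
\sum_p|{\rm Tr}\,T_pY|^2=N\,{\rm Tr}\,Y^*Y .\tag{8}
$$

For functions with $f(-u)=\overline{f(u)}$, define the Hermitian matrices

$$
A^{(k)}[f]=\sum_{m\ne0}a_mf(m/K)\,\xi_{k,m}T_m,\qquad a_m=\frac{v\sqrt{S(m/K)}}{K\Gamma}\,\mathcal L_n(\nu|m/K|^2).
$$

The total potential $V$, projected on the level and normalized as in (6), is

$$
A(X)=\Bigl(1+\sum_{k\ge3}\varphi_k^2\Bigr)^{-1/2}\Bigl(A^{(0)}[e^{i\vartheta}]+\sum_{k\ge3}\varphi_kA^{(k)}[e^{i\vartheta}]\Bigr).\tag{9}
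$$

To control the other levels, let $P$ project on the $n$th one, let $Q=1-P$, and suppose $U=\sup|V|\le1/8$. Then

$$
\pm(PVQ+QVP)\le4U^2P+Q/4 .
$$

So $H$ lies between two operators that commute with $P$. Their $P$ blocks have spectrum within $3/16$ of $n+\frac12$. Their $Q$ blocks have spectrum at distance at least $5/8$ from $n+\frac12$, with $nN$ eigenvalues below it. By the min–max principle, $E_i-n-\frac12$ is within $4U^2$ of $\lambda_i(PVP)$.

At each point, $V$ and $k_F^{-1}\nabla V$ have variance $O(v^2)$. Sobolev's inequality on $O(K^2)$ squares of side $1/k_F$ gives $\mathbb EU^q\le C_qv^qK^2$ for every $q>2$. Since $K\le Cn$, we have $U\le vn^{\varepsilon/4}$ outside an event of probability smaller than any power of $1/N$. By (3) and (4),

$$
e_i(X)=\lambda_i(A(X))+O_\prec(N^{-1-c}).\tag{10}
$$

The mechanism of the proof is now visible. Many Fourier components of the potential multiply the same matrix $T_p$, so the covariance of (9) is governed by the lattice sums

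$$
s_p(f)=\frac{\pi\nu}{K^2}\sum_{m\equiv p,\ m\ne0}f(m/K)\,\mathcal L_n(\nu|m/K|^2)^2 .
$$

By (8), a variance independent of $p$ would give exactly the GUE. The sums are not all close to one another, because $\mathcal L_n^2$ has peaks at forward and backward scattering. However, none of them falls appreciably below the average.

**Lemma 1.** *Uniformly in $p$, and in $f\ge0$ from a bounded subset of the Schwartz space,*

$$
s_p(f)\ge\frac{I(f)-CM^{-c}}{N^2},\qquad \sum_ps_p(f)\le I(f)+CM^{-c},\qquad s_p(f)\le CN^{-1-c}.\tag{11}
$$

*Proof.* We use three classical estimates [17]. With $\Phi(r)=\arccos r-r\sqrt{1-r^2}$ and $0<\delta<1/4$,

$$
\nu\mathcal L_n(\nu r^2)^2\le Cr^{-1}\bigl(|1-r|+\nu^{-2/3}\bigr)^{-1/2},\qquad r>0,\tag{12}
$$

$$
\mathcal L_n(\nu r^2)^2\le C\exp(-c\nu r^2\delta^{3/2}),\qquad r\ge1+\delta,\tag{13}
$$

$$
\pi\nu\mathcal L_n(\nu r^2)^2=\frac{1+\sin\nu\Phi(r)}{r\sqrt{1-r^2}}+O(\delta^{-4}\nu^{-1}),\qquad\delta\le r\le1-\delta .\tag{14}
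$$

Write $r=|u|$. A translated square lattice of mesh $h\le1$ has at most $C(a+h)/h^2$ points in the annulus $|1-r|\le a$, for $a\le1$. The points $u=m/K$ with $m\equiv p$ form such a lattice with $h=1/M$. At most one of them has $r<h/2$, and if $m\ne0$ it has $r\ge1/K$. Summing (12) over dyadic annuli around $r=0$ and $r=1$ gives

$$
s_p(f)\le CN^{-2}\bigl(1+\nu^{1/3}/M+K/M^2\bigr)\le C\bigl(N^{-5/3}+N^{-1}M^{-1}\bigr).
$$

This is the third bound.

Let $\delta$ be a small negative power of $M$, chosen below. Take a smooth cutoff $0\le\chi\le1$, supported in $\delta\le r\le1-\delta$, equal to one for $2\delta\le r\le1-2\delta$, and with $|\nabla\chi|\le C/\delta$. The same summation with $h=1/K$, together with (13), gives

$$
0\le\sum_ps_p\bigl((1-\chi)f\bigr)\le C\bigl(\delta^{1/2}+\nu^{1/3}/K+\nu e^{-c\nu\delta^{3/2}}\bigr)\le CM^{-c}.
$$

Both remaining bounds will therefore follow from

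$$
N^2s_p(\chi f)=I(f)+O(M^{-c}).\tag{15}
$$

Put $G=\chi f/(r\sqrt{1-r^2})$. Then $G\le C\delta^{-1}$, $|\nabla G|\le C\delta^{-2}$ and $\int G=I(f)+O(\delta^{1/2})$. By (14),

$$
N^2s_p(\chi f)=M^{-2}\sum_{u\in p/K+M^{-1}\mathbb Z^2}G(u)\,[1+\sin\nu\Phi(|u|)]+O(\delta^{-4}\nu^{-1}).
$$

The nonoscillating part is a Riemann sum, equal to $\int G+O(\delta^{-2}/M)$.

For the oscillating part we use van der Corput's derivative test [18]. It states that if $\Lambda\le|\phi^{(k)}|\le\varkappa\Lambda$ on an interval of length $l\ge1$, where $k\ge2$ and $J=2^{k-1}$, then the sum over the integers in that interval satisfies

$$
l^{-1}\Bigl|\sum_j e^{2\pi i\phi(j)}\Bigr|\le C\bigl(\varkappa^{2/J}\Lambda^{1/(2J-2)}+l^{-2/J}\Lambda^{-1/(2J-2)}\bigr).\tag{16}
$$

Choose the integer $k$ by $M^{-2}<\nu M^{-k}\le M^{-1}$. Since $\pi M^2\le\nu\le\pi M^{2+2/\varepsilon}$, we have $3\le k\le C(\varepsilon)$. From $\Phi'(r)=-2\sqrt{1-r^2}$, induction gives

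$$
\partial_{u_1}^k\Phi(|u|)=\frac{P_k(u)}{r^{2k-1}(1-r^2)^{k-3/2}}
$$

with a polynomial $P_k$. It is not zero, because $\Phi$ is not a polynomial.

Cover the support of $G$ by a grid of squares of side $\eta$, where $1/M\le\eta\le\delta/4$. The squares that meet $\{|P_k|\le\eta\}$ lie in $\{|P_k|\le C\eta\}$. By the Remez inequality their total area is $O(\eta^c)$, so they contribute $O(\delta^{-1}\eta^c)$.

On every other square,

$$
\eta\le|\partial^k_{u_1}\Phi|\le C\delta^{-2k}.
$$

Replace $G$ by a constant on each such square, at a total cost $O(\delta^{-2}\eta)$. Then apply (16) to each lattice row, with $l=\eta M$, $\Lambda=\nu M^{-k}\eta/2\pi$ and $\varkappa=C\delta^{-2k}/\eta$. Altogether the oscillating part is at most

$$
C\delta^{-1}\eta^c+C\delta^{-2}\eta+C(\delta\eta)^{-C(\varepsilon)}\bigl(M^{-1/(2J-2)}+M^{-2/J+1/(J-1)}\bigr).
$$

Both powers of $M$ are negative, since $J\ge4$. Take $\eta$ to be a sufficiently small negative power of $M$, and $\delta$ a sufficiently small positive power of $\eta$. This proves (15). ∎

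We can now extract the GUE. The polynomials of degree at most two with $f(-u)=\overline{f(u)}$ form a real vector space, with the real inner product $I(Sf\overline{f'})/I(S)$. Put $\sigma^2=I(u_1^2S)/I(S)$. Choose an orthonormal basis that contains $1$, $iu_2/\sigma$ and $-iu_1/\sigma$. List all matrices $A^{(k)}[f]$, with $f$ in this basis, as $A_0,\dots,A_{d'}$, beginning with

$$
A_0=A^{(0)}[1],\quad A_1=A^{(0)}[iu_2/\sigma],\quad A_2=A^{(0)}[-iu_1/\sigma],\quad A_k=A^{(k)}[1]\quad(3\le k\le d).
$$

**Lemma 2.** *On an extension of the probability space,*

$$
A_j=\gamma\,(W_j+R_j),\qquad0\le j\le d',\tag{17}
$$

*where $\gamma=1+O(M^{-c})$ is deterministic and the $W_j$ are independent GUE matrices. The family $(R_j)$ is centered Gaussian and independent of $(W_j)$. Its covariance operator, with respect to the Hilbert–Schmidt inner product, has norm $O(N^{-c})$. Moreover $\|R_j\|\prec M^{-c}$.*

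*Proof.* Let $f_j$ run over the basis and let $Y_j$ be Hermitian matrices. For one potential,

$$
{\rm Var}\sum_j{\rm Tr}\,A^{(k)}[f_j]Y_j=\frac1{I(S)}\sum_ps_p\Bigl(S\,\Bigl|\sum_jf_j\,{\rm Tr}\,T_pY_j\Bigr|^2\Bigr).
$$

Different potentials are independent. Applying (11), orthonormality and (8), we obtain, with $\gamma^2=1-CM^{-c}$,

$$
\frac{\gamma^2}N\sum_j{\rm Tr}\,Y_j^2\ \le\ {\rm Var}\sum_j{\rm Tr}\,A_jY_j\ \le\ CN^{-c}\sum_j{\rm Tr}\,Y_j^2 .\tag{18}
$$

The left side is the covariance form of $(\gamma W_j)$. The difference between the middle and the left side is nonnegative, so it is the covariance form of a Gaussian family $(\gamma R_j)$. This gives (17) in law, and hence on an extended space. The upper bound in (18) bounds the covariance operator.

Any centered Gaussian Hermitian matrix $R$ of size $N$ satisfies [19]

$$
\mathbb P(\|R\|\ge a)\le2N\exp\bigl(-a^2/2\|\mathbb ER^2\|\bigr).\tag{19}
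$$

Now $\mathbb EA^{(k)}[f]^2$ is the scalar matrix $\sum_ma_m^2|f(m/K)|^2$. By (11) it equals $1+O(M^{-c})$ for each basis function. Since $\mathbb EW_j^2=1$, we get $\|\mathbb ER_j^2\|\le CM^{-c}$, and (19) gives the norm bound. ∎

The remainders are small, but their norms can be far larger than the level spacing. The next step shows that only $R_0$ needs to be kept. For $X\in\mathbb R^d$ put $y=X/\rho$ and

$$
Y(X)=R_0+W_0+N^{-1/2}\sum_{j=1}^dy_jW_j .\tag{20}
$$

**Lemma 3.** *For every fixed $X\in\mathbb R^d$ and $\kappa>0$, uniformly for $\kappa N\le i\le(1-\kappa)N$,*

$$
e_i(X)=\gamma\Bigl(1-\frac{|y|^2}{2N}\Bigr)\lambda_i(Y(X))+O_\prec(N^{-1-c}).\tag{21}
$$

*Proof.* Since $g=\rho^2\nu\sigma^2$, Eq. (5) gives $\vartheta(u)=N^{-1/2}(y_1u_2-y_2u_1)/\sigma$. The component of $\vartheta^2$ along the constant function is $(y_1^2+y_2^2)/N$. Expanding (9) to second order, we find

$$
A(X)=\Bigl(1-\frac{|y|^2}{2N}\Bigr)\Bigl(A_0+N^{-1/2}\sum_{j=1}^dy_jA_j+N^{-1}\sum_{j>d}b_jA_j\Bigr)+O_\prec(N^{-3/2})
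$$

in operator norm, with constants $b_j$ depending on $X$. Indeed, the error is a sum of matrices $A^{(k)}[f]$ with $|f|\le CN^{-3/2}(1+|u|^2)^{3/2}$, which are bounded by (11) and (19).

The second bracket equals $\gamma\,(Y(X)+B)$, where

$$
B=N^{-1/2}\sum_{j=1}^dy_jR_j+(\gamma N)^{-1}\sum_{j>d}b_jA_j,\qquad\|B\|\prec N^{-1/2-c}.
$$

By (10), it remains to show that $B$ moves the bulk eigenvalues by $O_\prec(N^{-1-c})$.

We first claim that for every fixed $k\ge0$,

$$
{\rm Tr}\,BR_0^k\prec N^{-c}.\tag{22}
$$

For the terms with $j>d$, this follows from the norm bounds if $k\ge1$, and from (18) if $k=0$.

For $1\le j\le d$, let $\mathcal P$ be the reflection $|l\rangle\mapsto|-l\rangle$, so that $\mathcal PT_m\mathcal P=T_{-m}$. The substitution $\xi_{0,m}\to\xi_{0,-m}$, together with $\xi_{k,m}\to-\xi_{k,-m}$ for $k\ge3$, shows that the map

$$
(A_0,A_1,\dots,A_d)\mapsto(\mathcal PA_0\mathcal P,-\mathcal PA_1\mathcal P,\dots,-\mathcal PA_d\mathcal P)
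$$

preserves the joint law. It also preserves the law of independent GUE matrices. Subtracting covariances, it preserves the law of $(R_0,\dots,R_d)$. Therefore ${\rm Tr}\,R_jR_0^k$ has mean zero.

The gradient of this trace has expected squared Hilbert–Schmidt norm $O(N)$, by (19). The Gaussian Poincaré inequality and Lemma 2 then bound its variance by $CN^{1-c}$. All moments of a Gaussian polynomial of fixed degree are controlled by its second moment. Hence ${\rm Tr}\,R_jR_0^k\prec N^{1/2-c/2}$, and (22) follows.

We now use the eigenstate thermalization theorem of Cipolloni, Erdős, Henheik and Kolupaiev [16], in the following special case. Let $W$ be GUE, and let $D,B$ be deterministic Hermitian matrices with $\|D\|\le1$. Let $m(z)$ be the solution of $m=N^{-1}{\rm Tr}(D-z-m)^{-1}$ in the upper half-plane, extended continuously to real $z$. Let $q_i$ be the $i/N$ quantile of the density $\pi^{-1}{\rm Im}\,m$, and put $\zeta=q_i+m(q_i)$. If ${\rm Im}\,\zeta$ is bounded below by a positive constant, the $i$th normalized eigenvector $\Psi_i$ of $W+D$ satisfies, uniformly in $D$, $B$ and $i$,

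$$
\langle\Psi_i,B\Psi_i\rangle=\frac{{\rm Tr}\,B\,{\rm Im}(D-\zeta)^{-1}}{N\,{\rm Im}\,\zeta}+O_\prec(N^{-1/2}\|B\|).\tag{23}
$$

Condition on all $R_j$ and on all $W_j$ with $j\ge1$. This fixes $B$. Apply (23) to $W_0$ and

$$
D_h=Y(X)-W_0+hB,\qquad 0\le h\le1.
$$

Since $\|D_h\|\prec N^{-c}$, the density tends to the semicircle uniformly in the bulk. So ${\rm Im}\,\zeta$ is bounded below for our indices.

By the resolvent identity, replacing $D_h$ by $R_0$ in the trace in (23), with $\zeta$ unchanged, costs at most

$$
CN\|B\|\,\|D_h-R_0\|\prec N^{-c}.
$$

Next expand $(R_0-\zeta)^{-1}$ in powers of $R_0$. The remainder after $k_0$ terms contributes at most $CN\|B\|\|R_0\|^{k_0}$, which is negligible for a large fixed $k_0$. The other terms are bounded by (22), uniformly in $\zeta$. Thus $\langle\Psi_i,B\Psi_i\rangle\prec N^{-1-c}$, uniformly in $h$.

Almost surely, this quantity is the derivative of $\lambda_i(Y(X)+hB)$ for almost every $h$. It is always at most $\|B\|$ in modulus, so the estimate also holds in every $L^q$, after decreasing $c$. Integrating over $h$ with Minkowski's inequality, and then applying Markov's inequality, proves (21). ∎

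At the points $X^{(\alpha)}$ the matrices (20) have independent increments, because the steps are orthogonal. Given $R_0$, they are a Hermitian Brownian motion started at $R_0$, with entry variance $t/N$, observed at the times

$$
t_\alpha=1+\theta_\alpha/N,\qquad\theta_\alpha=\tau_\alpha/\rho^2 .
$$

This is the chain of [3] with an external source. Its limit is described by the kernel

$$
\mathcal K_{\alpha\beta}(\omega,\omega')=\begin{cases}\displaystyle\int_0^1\cos[\pi k(\omega-\omega')]\,e^{\pi^2k^2(\tau_\alpha-\tau_\beta)/2}\,dk,&\alpha\ge\beta,\\[3mm]\displaystyle-\int_1^\infty\cos[\pi k(\omega-\omega')]\,e^{\pi^2k^2(\tau_\alpha-\tau_\beta)/2}\,dk,&\alpha<\beta .\end{cases}\tag{24}
$$

The following saddle point argument is standard [15,20]. We include it because we need uniformity in the source.

**Lemma 4.** *Let $R_0$ be deterministic with $\|R_0\|\to0$, and let $E_N\to E$. Write the eigenvalues of $Y(X^{(\alpha)})$ as*

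$$
\lambda=E_N\Bigl(1+\frac{\theta_\alpha}{2N}\Bigr)+\frac{\omega}{N\rho}.\tag{25}
$$

*Then all joint correlation functions of the $\omega$'s converge, locally uniformly, to the determinants of the kernel (24).*

*Proof.* Let $r_j$ be the eigenvalues of $R_0$. The eigenvalue process is determinantal, with kernel [6,15]

$$
\begin{aligned}
\mathcal K_N(t,\lambda;t',\lambda')={}&\frac{N}{(2\pi i)^2\sqrt{tt'}}\oint dz\int\frac{dw}{w-z}\,\frac{e^{N(w-\lambda')^2/2t'}}{e^{N(z-\lambda)^2/2t}}\prod_j\frac{w-r_j}{z-r_j}\\
&-\mathbf 1_{t>t'}\sqrt{\frac{N}{2\pi(t-t')}}\;e^{-N(\lambda-\lambda')^2/2(t-t')}.
\end{aligned}
$$

Here $z$ encircles the $r_j$ counterclockwise, and $w$ runs upward along a vertical line disjoint from that contour. Under (25),

$$
\frac{N(z-\lambda)^2}{2t_\alpha}=\frac N2(z-E_N)^2-\frac\omega\rho(z-E_N)-\frac{\theta_\alpha}2z(z-E_N)+O\Bigl(\frac{1+|z|^2}N\Bigr).\tag{26}
$$

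The large factor in the integrand is thus $e^{N[f(w)-f(z)]}$, with

$$
f(z)=\tfrac12(z-E_N)^2+N^{-1}\sum_j\log(z-r_j).
$$

For the $z$ contour take the curve $N^{-1}\sum_j|z-r_j|^{-2}=1$. It converges smoothly to the unit circle, and its upper half is a graph over ${\rm Re}\,z$. On this curve $f'$ is real and converges in $C^1$ to $2\,{\rm Re}\,z-E$. It therefore has one zero $z_c$ on the upper half, with $z_c\to E/2+i\pi\rho$. Along the curve, ${\rm Re}\,f$ is minimal at $z_c$ and $\bar z_c$.

For the $w$ contour take the vertical line through $z_c$. On it,

$$
\frac{\partial\,{\rm Re}f}{\partial\,{\rm Im}\,w}=-{\rm Im}\,w\,\Bigl(1-N^{-1}\sum_j|w-r_j|^{-2}\Bigr).
$$

So ${\rm Re}\,f$ is maximal at $z_c$ and $\bar z_c$, and decreases quadratically at infinity.

Consequently $|e^{N[f(w)-f(z)]}|\le1$ on these contours. By this monotonicity and the convergence of $f$, the part of the integral in which $z$ or $w$ is farther than $\eta$ from $\{z_c,\bar z_c\}$ tends to zero for each fixed $\eta>0$. The contours cross transversally, so the rest is $O(\eta)$. The double integral therefore contributes $o(1)$ to $\mathcal K_N/N\rho$.

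Moving the line through the curve leaves the residue at $z=w$, namely

$$
\frac{N}{2\pi i\sqrt{tt'}}\int_{\bar z_c}^{z_c}e^{N(w-\lambda')^2/2t'-N(w-\lambda)^2/2t}\,dw .
$$

Set $t=t_\alpha$ and $t'=t_\beta$, use (26), and substitute $w=E/2+i\pi\rho k$ in the limit. After division by $N\rho$, this term tends to

$$
e^{-E(\omega-\omega')/2\rho-E^2(\theta_\alpha-\theta_\beta)/8}\int_0^1\cos[\pi k(\omega-\omega')]\,e^{-\pi^2k^2(\tau_\alpha-\tau_\beta)/2}\,dk .
$$

For $\alpha>\beta$, the Gaussian subtracted in $\mathcal K_N$ tends to the same expression with the integral taken over $(0,\infty)$. The exponential prefactor cancels in every determinant. What remains is the transpose of (24). ∎

It remains to return to (7). Take $E_N=E/\gamma$, and choose $\kappa$ so that $E$ lies strictly between the $\kappa$ and $1-\kappa$ quantiles of the semicircle law. Both $A(X)$ and $Y(X)$ differ from $W_0$ by $O_\prec(N^{-c})$ in norm. By Weyl's inequality, concentration of the GUE spectrum, (10) and (21), the following holds outside an event of probability smaller than any power of $1/N$. Only indices between $\kappa N$ and $(1-\kappa)N$ reach a given bounded window of $\omega$, in either system. In that window, the points (6) and (25) with equal indices differ by a deterministic $o(1)$.

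On this good event, the sums in (7) for the two systems differ by $o(1)$ times the $s$th power of the total number of points (25) in a slightly larger window. Lemma 4 applies to every sequence of sources, so it is uniform over $\|R_0\|\le N^{-c}$. It therefore bounds the expectation of that power. On the exceptional event both sums are at most $N^s\sup|F|$, which contributes nothing in the limit. Averaging Lemma 4 over $R_0$ gives our main result.

**Theorem.** *Consider the Schrödinger operator (1) with the Gaussian disorder (2), in the regime (3). Fix $E\in(-2,2)$, and points $X^{(0)}=0,\dots,X^{(\ell)}$ with nonzero, mutually orthogonal steps, scaled by (4) and (5). Then for every $s\ge1$, all $\alpha_1,\dots,\alpha_s$ and every continuous, compactly supported $F$,*

$$
\lim_{N\to\infty}k_N(F)=\int_{\mathbb R^s}F(\omega_1,\dots,\omega_s)\,\det\bigl[\mathcal K_{\alpha_j\alpha_l}(\omega_j,\omega_l)\bigr]_{j,l=1}^s\,d\omega .\tag{27}
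$$

The right side of (27) is the Kanzieper–Freilikher determinant. Three particular cases connect it with earlier work.

(i) For $\ell=0$, the levels of (1) have sine kernel statistics. For $\ell=1$ and $X^{(1)}=(X,0,\dots,0)$, we obtain the correlators of all orders at two values of an actual Aharonov–Bohm flux, with $X^2=4\pi g\varphi^2$. The lowest one is the Simons–Altshuler function of the energy difference $\omega$,

$$
1+\int_1^\infty dk\int_0^1dk'\,\cos(\pi k\omega)\cos(\pi k'\omega)\,e^{\pi^2X^2(k'^2-k^2)/2}.
$$

(ii) For isotropic scattering, $S$ is constant on the unit disc, and (4) becomes

$$
g=\frac{n+\frac12}{\pi^2}\Bigl(1-\frac{E^2}4\Bigr).
$$

This equals the self-consistent Born conductivity of Ando and Uemura [13], in units of $e^2/\hbar$. Here it has been derived as the scale of spectral decorrelation. We have not computed a Kubo conductivity.

(iii) Suppose $n\ge N^{C_0}$ for a sufficiently large $C_0=C_0(\varepsilon)$. Then $\|R_0\|\prec N^{-2}$ and $\gamma=1+O(N^{-2})$, so $R_0$ and $\gamma$ can be dropped from (21). At any finite set of parameter values, orthogonal or not, the bulk levels of (1) then agree with those of the rescaled GUE model of [3], to a vanishing fraction of the level spacing. The random matrix result of [3] is thus the limiting case of extremely high Landau levels, while (27) holds down to $n=N^{1+\varepsilon}$.

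To conclude, the determinantal law for parametric correlations of all orders holds, with an explicit flux scale, for a two-dimensional magnetic Schrödinger operator with Gaussian disorder in the regime (3). The diffusive regime $1\ll n\ll N$, and disorder strong enough to mix Landau levels, are not covered. The condition on $n$ is sharp for our method up to the factor $N^\varepsilon$. Indeed, if $M<1/2$, then (13) shows that the classes $p$ near $(N/2,N/2)$ have exponentially small variance, so no substantial GUE component can be split off.

---

[1] A. Szafer and B. L. Altshuler, Phys. Rev. Lett. **70**, 587 (1993).

[2] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993); Phys. Rev. B **48**, 5422 (1993).

[3] E. Kanzieper and V. Freilikher, *Higher order parametric level statistics in disordered systems*, cond-mat/9810053.

[4] B. Eynard and M. L. Mehta, J. Phys. A **31**, 4449 (1998).

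[5] I. E. Smolyarenko, F. M. Marchetti, and B. D. Simons, cond-mat/0201543; I. E. Smolyarenko and B. D. Simons, cond-mat/0303475; F. M. Marchetti, I. E. Smolyarenko, and B. D. Simons, cond-mat/0304691.

[6] M. Katori and H. Tanemura, Commun. Math. Phys. **293**, 469 (2010).

[7] B. Landon, P. Sosoe, and H.-T. Yau, *Fixed energy universality of Dyson Brownian motion*, arXiv:1609.09011, Theorem 2.3.

[8] T. Assiotis and F. Li, *Infinite-dimensional Dyson Brownian motion(s)*, arXiv:2609.26386.

[9] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718.

[10] OpenAI, *Fixed-energy universality for weak Anderson disorder on random regular graphs*, preprint (2026), github.com/openai/math.

[11] B. Valkó and B. Virág, Trans. Amer. Math. Soc. **366**, 3709 (2014); C. Sadel and B. Virág, Commun. Math. Phys. **343**, 881 (2016). These works are the closest in spirit to ours, since they also obtain a Gaussian matrix from a Schrödinger operator at vanishing disorder.

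[12] J. Moy, *Smooth spectral statistics of random perturbations of Schrödinger operators near Anosov energy levels*, arXiv:2610.09869.

[13] T. Ando and Y. Uemura, J. Phys. Soc. Jpn. **36**, 959 (1974).

[14] K. A. Benedict and J. T. Chalker, J. Phys. C **19**, 3587 (1986).

[15] E. Brézin and S. Hikami, Nucl. Phys. B **479**, 697 (1996); K. Johansson, Commun. Math. Phys. **215**, 683 (2001).

[16] G. Cipolloni, L. Erdős, J. Henheik, and O. Kolupaiev, *Gaussian fluctuations for the equipartition principle in Wigner matrices*, Forum Math. Sigma **11**, e74 (2023).

[17] A. Erdélyi, J. Indian Math. Soc. **24**, 235 (1960); R. Askey and S. Wainger, Amer. J. Math. **87**, 695 (1965); B. Muckenhoupt, Trans. Amer. Math. Soc. **147**, 419 and 433 (1970).

[18] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. (Oxford University Press, 1986), Theorem 5.13.

[19] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

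[20] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997), is the source of the curve used as the $z$ contour.
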